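# Robust MPC with Constant Parametric and Additive Uncertainty: The Exact Region of Attraction of Memoryless Feedback Is Undecidable at Horizon Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact region of attraction (ROA) in robust Model Predictive Control (MPC): the set of states that some policy, depending on time and the current state only, steers safely to a terminal set. The system is linear, with constant unknown matrices and a bounded additive disturbance. We prove that at every horizon $N\ge3$, the part of the ROA inside a full-dimensional box can be the product of a cube with any effectively closed set. One input, one unknown scalar and box constraints suffice, with a state dimension that depends on the set. Hence feasibility of a rational initial state is undecidable for one fixed system at horizon three. For another system, 99% of a box is feasible although no computable point of the box is. Conversely, the ROA is always effectively closed when disturbances lie in the interior of their bound. Feasibility becomes decidable at horizon two, with controller memory, or up to any tolerance on the disturbance bound.

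## 1 Introduction

Robust MPC starts from a finite horizon problem over feedback policies and replaces it by a tractable one. Competing replacements are compared by the sizes of their regions of attraction. The natural benchmark is the feasible set of the original problem.

If the system matrices are known, or may change arbitrarily within a polytope at each step, this benchmark is a polytope. It can be computed by dynamic programming or scenario enumeration [2, 3].

Bujarbaruah, Rosolia, Stürz, Zhang and Borrelli [1, Problem (5)] pose the problem with matrices that stay *constant* along the horizon, an additive disturbance, and policies $u_k(x_k)$. They regard the optimization over policies as intractable and derive a convex constraint tightening. They then use the convexity of the resulting ROA to estimate its volume at horizon three. We ask what the benchmark looks like in their setting: **which sets occur as the feasible set of the original problem?**

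Several negative results are close to this question. Many stability problems for switched and piecewise affine systems are undecidable [4]. Löfberg [5] proved the same for closed-loop stability of linear MPC. Suilen and Pérez [6] proved it for policy existence in discounted Markov decision processes with a constant unknown model. All these results concern an unbounded number of time steps. For constant unknown matrices, static state feedback is also known to be weaker than dynamic feedback [7].

At a fixed horizon, a controller that forgets its observations may have to signal through the plant, as in Witsenhausen's counterexample [8]. Finite versions of that problem are NP-complete and hard to approximate [9, 10]. We use Witsenhausen's observation that zero-error signaling with side information is graph coloring [11]. Coloring is known to be undecidable for some finitely described infinite graphs [12]. In these works, however, the distributions or the graph are given as data. Here the graph must come from a linear system with full state measurement and a single unknown number.

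The contributions of this paper are the following.

- We realize every effectively closed set in the exact ROA, inside a full-dimensional box, at every horizon $N\ge3$ (Theorem 1). The systems satisfy the stability and terminal set assumptions of [1]. The main tool represents any graph given by strict linear inequalities with one scalar parameter (Lemma 2).
- We prove a converse for disturbances in the interior of their bound, and give an approximation up to a tolerance on that bound (Theorem 2).
- We deduce that membership in the ROA, and its volume within a box, can be uncomputable. Every convex inner approximation can miss almost all of that volume (Corollary 1). Horizon three is the exact threshold for undecidability (Proposition 1).

### Notation

We write $\mathbf e_i$ for a unit vector, $\mathbf 1$ for the vector of ones, and $I=(-1,1)^n$. Vector inequalities and absolute values are entrywise. A set $F\subseteq\mathbb R^n$ is *effectively closed* if an algorithm lists open rational boxes whose union is the complement of $F$. Examples are the Cantor set, the Mandelbrot set, and every closed semialgebraic set with rational coefficients. A point is *computable* if an algorithm approximates it to any requested accuracy.

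## 2 Problem Formulation

Consider the system

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R^m,\quad w_t\in\mathbb W. \tag{1}$$

The matrices $A$ and $B$ are constant and unknown, and belong to given polytopes. The state and input constraint sets are $\mathcal X$ and $\mathcal U$. An *instance* consists of these data and a terminal polytope $\mathcal X_f\subseteq\mathcal X$. All data are rational, and $\mathcal X,\mathcal U,\mathbb W$ are compact polytopes with the origin in their interiors.

**Definition 1 (Exact ROA).** For a disturbance set $\mathbb V$, let $\mathcal R_N(\mathbb V)$ be the set of states $x_0$ for which there are maps $\pi_0,\dots,\pi_{N-1}:\mathbb R^d\to\mathcal U$ with the following property. For every admissible constant $(A,B)$ and all $w_t\in\mathbb V$, the inputs $u_t=\pi_t(x_t)$ give

$$x_0,\dots,x_{N-1}\in\mathcal X,\qquad x_N\in\mathcal X_f .$$

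Put $\mathcal R_N=\mathcal R_N(\mathbb W)$ and $\mathcal R_N^\circ=\mathcal R_N(\operatorname{int}\mathbb W)$.

The maps $\pi_t$ are arbitrary and may be chosen separately for each $x_0$. Thus $\mathcal R_N$ is the feasible set of [1, Problem (5)], and $\mathcal R_N\subseteq\mathcal R_N^\circ$. Our instances also meet the terminal conditions of [1].

**Assumption 1.** There is a gain $K$ for which every admissible $A+BK$ is stable. The set $\mathcal X_f$ is nonempty and is the maximal constraint-admissible robust positive invariant set under $u=Kx$.

There are three obstacles to prescribing the shape of $\mathcal R_3$.

(A) Three time steps cannot run a long computation, so the computation must take place inside the policy.

(B) The uncertainty sets are convex. Any collection of intended scenarios brings their convex combinations with it.

(C) Every coordinate is disturbed, and the construction must work on a full-dimensional set of initial states.

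## 3 Design of the Uncertain System

Fix an effectively closed set $F\subseteq\mathbb R^n$. Sections 3.1–3.3 address (A)–(C) in turn.

### 3.1 Computation by Coloring

A *polyhedral graph* has vertices $(i,v)$, with a *type* $i\in\{1,\dots,k\}$ and $v\in\mathbb R^\ell$. For each pair $i<j$, adjacency of $(i,v)$ and $(j,v')$ is given by one finite system of strict rational linear inequalities in $(v,v')$. Vertices of the same type are not adjacent.

**Lemma 1.** There are a polyhedral graph $G$ and a zero-one matrix $J_0$, with at most one nonzero entry per row, such that the boxes $V_p=J_0p+[-1,1]^\ell$ have the following properties.

1. The subgraph induced by the vertices with $v\in\bigcup_{p\in F\cap I}V_p$ is 3-colorable.
2. If $p\in I\setminus F$, some finite subgraph with all $v\in V_p$ is not 3-colorable.

*Proof.* See Appendix A.1.

### 3.2 Representation by One Parameter

Consider a finite family $\mathcal H$ of functions

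$$h(\theta,c,y)=\theta\,(\kappa c+\alpha^\top y)+\tilde\alpha^\top y,\qquad y\in\mathbb R^{k+\ell},$$

each with its own rational coefficients. Define

$$\phi(y,y',\sigma)=\max_{h\in\mathcal H}\big[h(\sigma+1,1,y)-h(\sigma,1,y')\big]. \tag{2}$$

**Lemma 2.** For every polyhedral graph with $k\ge2$ types, there are an integer $L\ge3$ and a family $\mathcal H$ such that the following hold for $y=(\lambda,v)$ and $y'=(\lambda',v')$ in $[-1,1]^k\times[-2,2]^\ell$.

1. Suppose $(i,v)$ is adjacent to $(j,v')$, with $i<j$, $\lambda=2\mathbf e_i-\mathbf 1$ and $\lambda'=2\mathbf e_j-\mathbf 1$. Then $\phi(y,y',\sigma)<0$ for some $\sigma\in[0,L-2]$.
2. Suppose $\phi(y,y',\sigma)<0$ for some $\sigma\in[0,L]$. Then $\lambda$ and $\lambda'$ have unique largest entries, at positions $i$ and $j$, and $(i,v)$ is adjacent to $(j,v')$.

*Proof.* See Appendix A.2.

Part 2 resolves (B): every edge created by convexity rounds to an edge of the original graph.

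### 3.3 Dynamics and Constraints

Apply Lemma 2 to $G$. Put $Jp=(0,J_0p)$ and $Y_p=Jp+[-1,1]^{k+\ell}$, and let

$$\eta=\frac1{100L},\qquad \beta=\frac{\eta}{20L},\qquad \tau=\frac{10}{1+3\eta}.$$

Multiplying all $h\in\mathcal H$ by a small positive rational preserves Lemma 2. We may therefore assume

$$|h|,\ |\partial_\theta h|,\ |\partial_c h|\le\eta\qquad\text{for }0\le\theta\le L+1,\ |c|\le2,\ |y|\le2. \tag{3}$$

In particular, $|\kappa|\le\eta$.

The state is $x=(p,a,b,c,g,y,z,e)$. Here $p\in\mathbb R^n$, $y\in\mathbb R^{k+\ell}$, the vector $z$ has two entries $z_{h,\pm}$ for each $h\in\mathcal H$, and the other components are scalars. The input is a scalar, and the only unknown parameter is $\theta\in[0,L]$. The dynamics and the disturbance box $\mathbb W$ are

$$
\begin{aligned}
p^+&=w^p, & |w^p|&\le1,\\
a^+&=w^a, & |w^a|&\le\eta,\\
b^+&=a+\beta u+w^b, & |w^b|&\le\eta,\\
c^+&=a+\beta u+w^c, & |w^c|&\le\eta,\\
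g^+&=b+w^g, & |w^g|&\le\eta,\\
y^+&=Jp+w^y, & |w^y|&\le1,\\
z_{h,\pm}^+&=\big(\theta\pm(L+1)\big)c+h(\theta,c,y)+w^z_{h,\pm},\qquad & |w^z|&\le\tfrac12,\\
e^+&=\tau\theta g-u+w^e, & |w^e|&\le2.
\end{aligned} \tag{4}
$$

This has the form (1), with $A=A_0+\theta A_1$ and known $B$. Let $\mathcal U=[-10L,10L]$, so that $|\beta u|\le\eta/2$. Let $\mathcal X$ be the box

$$|c|\le1+2\eta,\qquad |e|\le7,\qquad\text{all other coordinates in }[-6L,6L]. \tag{5}$$

The initial states of interest form the box $\mathcal B=I\times\mathcal B'$. The factor $I$ is the range of $p$. The cube $\mathcal B'$ is given by $|a-1-\eta|\le\beta$, with its other coordinates in $[-\beta,\beta]$.

The system works as follows. At time 1 the disturbance presents a vertex $y_1\in Y_p$. The controller can then write one of three distinguishable symbols into $e_2$. At time 2 the vertex has been overwritten. From $z_2$ and the symbol, the controller must estimate $\theta$ to within $1/2$ in order to keep $|e_3|\le7$. Adjacent vertices can produce the same $z_2$ with parameters more than 1 apart, so they need different symbols.

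### 3.4 Terminal Set Construction

Take $K=0$. The dependencies in (4) are $a\to b\to g\to e$, $a\to c\to z$ and $p\to y\to z$. Hence every product of four admissible matrices $A$ vanishes. By (3), whenever $|y|\le2$,

$$|c|\le1+2\eta\ \Rightarrow\ |z^+|\le6L,\qquad\quad |c|\le3\eta\ \Rightarrow\ |z^+|\le1. \tag{6}$$

Consider the box

$$\mathcal Z=\{|p|\le1,\ |a|\le\eta,\ |b|,|c|\le3\eta,\ |g|\le4\eta,\ |y|\le2,\ |z|\le1,\ |e|\le7\}\subseteq\mathcal X .$$

It is robustly invariant under $u=0$, by (4), (6) and $|e^+|\le40L\eta+2<7$.

Let $\mathcal X_f$ be the maximal robust positive invariant subset of $\mathcal X$. After four steps the state is independent of its initial value and lies in $\mathcal Z$. The usual fixed point iteration therefore terminates, and $\mathcal X_f$ is a rational polytope containing $\mathcal Z$. Assumption 1 holds.

## 4 Robust Constraint Satisfaction

### 4.1 Realization of Effectively Closed Sets

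**Theorem 1.** Let $F\subseteq\mathbb R^n$ be effectively closed. The instance of Section 3 has one input, one unknown scalar and origin-centered boxes $\mathcal X,\mathcal U,\mathbb W$, and it satisfies Assumption 1. For every $N\ge3$,

$$\mathcal R_N\cap\mathcal B=\mathcal R_N^\circ\cap\mathcal B=(F\cap I)\times\mathcal B'.$$

Moreover, a single time-invariant feedback $u=\pi(x)$ satisfies the constraints from all these states, and gives $x_t\in\mathcal X_f$ for all $t\ge3$.

*Proof.* See Appendix A.3.

### 4.2 The Converse

**Theorem 2.** For every instance and every horizon $N$, the following hold.

1. Given rationals $0<\rho<\rho'$, one can compute a compact semialgebraic set $\mathcal S$, with rational coefficients, such that $\mathcal R_N(\rho'\mathbb W)\subseteq\mathcal S\subseteq\mathcal R_N(\rho\mathbb W)$.
2. The set $\mathcal R_N^\circ$ equals $\bigcap_{0<\rho<1}\mathcal R_N(\rho\mathbb W)$ and is effectively closed.

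*Proof.* See Appendix A.4.

The two theorems give a characterization. Fix $N\ge3$ and a set $E\subseteq I$. Then $\mathcal R_N^\circ\cap(I\times\mathcal B')=E\times\mathcal B'$ for some instance and some rational cube $\mathcal B'$ if and only if $E=F\cap I$ with $F$ effectively closed. For the "only if" direction, take the section of $\mathcal R_N^\circ$ through the center of $\mathcal B'$.

## 5 Limits on Inner Approximation of the ROA

**Corollary 1.** Each of the following holds for some fixed instance as in Theorem 1, simultaneously for all $N\ge3$.

1. No algorithm decides whether a given rational state belongs to $\mathcal R_N$.
2. The volume of $\mathcal R_N\cap\mathcal B$ is not a computable number.
3. For a prescribed rational $\epsilon\in(0,1)$, the set $\mathcal R_N\cap\mathcal B$ has volume at least $(1-\epsilon)\operatorname{vol}\mathcal B$ and contains no computable point. Every convex subset of $\mathcal R_N$ meets $\mathcal B$ in a set of volume zero. Every semialgebraic subset of $\mathcal R_N$ with rational coefficients misses $\mathcal B$.

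*Proof.* See Appendix A.5.

Part 3 applies to any sufficient condition for feasibility that is a finite linear, conic quadratic, semidefinite or polynomial program, with rational data and $x_0$ as a parameter. Whatever its size, it certifies no state of $\mathcal B$.

**Remark 1.** These statements concern the exact disturbance bound, and by Theorem 2 they must. In particular, the feasible states of $\mathcal B$ in part 3 become infeasible when $\mathbb W$ is scaled by any factor above one.

**Remark 2.** The feasible set of the convex program in [1] is convex, and our results are consistent with that. They show that the convex hull procedure of [1, Section 5] cannot be carried over to the exact ROA.

## 6 Comparison with Other Formulations

Undecidability needs both a constant parameter and a controller without memory. The first part of the next statement is a routine use of quantifier elimination.

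**Proposition 1.**

1. For every instance and $N\le2$, the set $\mathcal R_N$ is semialgebraic and can be computed. The same holds at every fixed horizon if $u_t$ may depend on $x_0,\dots,x_t$.
2. For the instance of Section 3 and $N\ge3$, every state of $\mathcal B$ is feasible if the controller remembers the previous state. No state of $\mathcal B$ is feasible if $\theta$ may vary arbitrarily with time.

*Proof.* See Appendix A.6.

## 7 Conclusions

With constant model error and policies that use only time and the current state, the three-step ROA can reproduce any effectively closed set inside a box. For disturbances in the interior of their bound, it is always effectively closed. Conservatism relative to this ROA therefore cannot be removed by any amount of computation, although it can be reduced to an arbitrarily small tolerance on the disturbance bound. We have not tried to minimize the state dimension. Whether a rank-one uncertainty suffices is left open.

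## A Appendix

### A.1 Proof of Lemma 1

**An affine program.** For a word $\omega=\omega_1\cdots\omega_T$ over the alphabet $\{-1,0,1\}^n$, let

$$Q_\omega=\sum_{i=1}^T2^{-i}\omega_i+2^{-T}I.$$

These are exactly the points of $I$ that stay in $I$ under the successive maps $\xi\mapsto2\xi-\omega_i$. For each $T$, the cubes $Q_\omega$ cover $I$. Let $\mathcal L$ be the set of words for which $Q_\omega$ lies in one of the boxes listed for the complement of $F$. Then $\mathcal L$ is recursively enumerable and $\bigcup_{\omega\in\mathcal L}Q_\omega=I\setminus F$.

Every recursively enumerable language is accepted by a two-counter machine with a one-way input tape [13, Section 8.5]. We take such a machine for $\mathcal L$ that accepts only after reading its whole input. We convert it to a nondeterministic program with finitely many modes and a register $\xi\in\mathbb R^{n+2}$, initialized to $(p,1,1)$.

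- A counter value $i$ is stored as $2^{-i}$ in one of the last two coordinates, an encoding familiar from hybrid automata [14]. Increments and decrements halve and double this coordinate. Zero tests are strict comparisons with $3/4$.
- Each input symbol is guessed when it is first read. Guessing a letter $\omega_i$ applies $\xi\mapsto2\xi-\omega_i$ to the first $n$ coordinates, and requires the result to lie in $I$. Guessing the end marker leaves the register unchanged.

Each transition has a rational affine update and a guard made of strict rational linear inequalities. For $p\in I$, the register stays in $[-1,1]^{n+2}$, and the accepting mode $s_{\rm acc}$ is reachable from the initial mode $s_{\rm in}$ exactly when $p\notin F$. By inserting modes, we arrange that each ordered pair of modes has at most one transition.

**The graph.** Let $v=(v^-,v^+,\zeta,r)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^{n+2}\times\mathbb R$ and $J_0p=(p,p,0,0)$. For $r>0$, put $C(v)=\zeta+r[-1,1]^{n+2}$. As in standard coloring reductions, there are three *palette* types $l\in\mathbb Z_3$. There is also a type $(s,l)$ for each mode $s$ and each $l\in\mathbb Z_3$. The edges are as follows.

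- (E1) Vertices of different palette types are adjacent.
- (E2) Each vertex of type $(s,l)$ is adjacent to all of palette type $l+2$. If $s=s_{\rm acc}$, it is also adjacent to all of palette type $l+1$.
- (E3) For a transition $s\to s'$, the vertices $((s,l),v)$ and $((s',l+1),v')$ are adjacent if $r,r'>0$, the guard holds on $C(v)$, and the update maps $C(v)$ into $\operatorname{int}C(v')$.
- (E4) The vertex $((s_{\rm in},0),v)$ is adjacent to all of palette type $0$ if $\zeta-r\mathbf 1<(v^--\mathbf 1,1,1)$ and $(v^++\mathbf 1,1,1)<\zeta+r\mathbf 1$.

Condition (E3) need only be checked at the corners of $C(v)$, so it is a finite system of strict linear inequalities. No pair of types receives two rules. Thus $G$ is polyhedral.

**Part 1.** Call $((s,l),v)$ *active* if $r>0$ and $C(v)$ contains a register value reached in mode $s$ from some $p\in F\cap I$. Give this vertex color $l+1$ if it is active, and color $l$ otherwise. Give palette type $l$ color $l$.

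Edges (E1) and (E2) are properly colored, since no accepting vertex is active. An edge (E3) could fail only if its first end were active and its second inactive, which its definition excludes. Finally, $v\in V_p$ gives $v^--\mathbf 1\le p\le v^++\mathbf 1$. So (E4) implies $r>0$ and $(p,1,1)\in C(v)$. For $p\in F\cap I$, that vertex is active and has color $1\ne0$.

**Part 2.** Take an accepting run $(s_t,\xi_t)_{t=0}^T$ from $p$. Put $v_t=(p+\mathbf 1,p-\mathbf 1,\xi_t,r_t)\in V_p$. The guards are open and the updates are continuous. We can therefore choose $r_T,\dots,r_0\in(0,1]$, in this order, so that the vertices $((s_t,t\bmod3),v_t)$ are consecutively joined by (E3). The first of them satisfies (E4). Add one vertex of each palette type.

Suppose this finite graph is 3-colored, and name the colors after the palette. By (E2), vertex $t$ has color $t$ or $t+1$ modulo 3. By (E4), vertex $0$ has color $1$. By (E3) and induction, vertex $t$ has color $t+1$. At $t=T$ this contradicts (E2). ∎

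### A.2 Proof of Lemma 2

Put

$$\Phi(y,y',\sigma)=(\Delta,P)=\big(y-y',\ (\sigma+1)y-\sigma y'\big).$$

The functions (2) are exactly the maxima of finitely many rational affine functions of $(\Delta,P)$. This class is preserved by rational affine changes of the coordinate $y$. We may therefore take $\lambda,\lambda'\in[0,1]^k$, with type $i$ represented by $\mathbf e_i$. Note that

$$y=P-\sigma\Delta,\qquad y'=P-(\sigma+1)\Delta. \tag{7}$$

Set $a_i=k^32^i$, $\sigma_{ij}=a_i+a_j$ for $i<j$, and $L=2+\max\sigma_{ij}$. The numbers $\sigma_{ij}$ of distinct pairs differ by at least $2k^3$.

**An error bound.** For a probability vector $\mu=(\mu_{ij})_{i<j}$, define

$$\varepsilon(\mu)=(L+1)\Big\|(\Delta_\lambda,P_\lambda)-\sum_{i<j}\mu_{ij}\,\Phi(\mathbf e_i,\mathbf e_j,\sigma_{ij})\Big\|_1,$$

where the subscript $\lambda$ selects the first $k$ coordinates. Let $(\Delta,P)=\Phi(y,y',\sigma)$ with $\sigma\in[0,L]$. Let $i^*<j^*$ minimize $|\sigma_{ij}-\sigma|$, and put $\nu=1-\mu_{i^*j^*}$. We claim that

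$$\nu\le\varepsilon,\qquad|\sigma-\sigma_{i^*j^*}|\le k^3\varepsilon,\qquad \|\lambda-\mathbf e_{i^*}\|_1,\ \|\lambda'-\mathbf e_{j^*}\|_1\le(3+2k^3)\varepsilon. \tag{8}$$

Let $f_{ij}=\mu_{ij}(\sigma_{ij}-\sigma)$ and $\mathbf d=\sum f_{ij}(\mathbf e_i-\mathbf e_j)$. By (7),

$$\Big\|\lambda-\sum\mu_{ij}\mathbf e_i-\mathbf d\Big\|_1\le\varepsilon,\qquad\Big\|\lambda'-\sum\mu_{ij}\mathbf e_j-\mathbf d\Big\|_1\le\varepsilon. \tag{9}$$

Since $\lambda,\lambda'\ge0$, every entry satisfies $\mathbf d_l\ge-\nu-\varepsilon$. This follows from the first inequality if $l\ne i^*$, and from the second if $l=i^*$.

View $f$ as a flow on the types, and consider the potential $\varphi(l)=a_l^2-\sigma a_l$. We have

$$\varphi(j)-\varphi(i)=(a_j-a_i)(\sigma_{ij}-\sigma),$$

so every nonzero flow runs strictly uphill. Fix a pair with $f_{ij}\neq0$, and sum $\mathbf d_l$ over all $l$ with $\varphi(l)\ge\max\{\varphi(i),\varphi(j)\}$. This pair contributes $-|f_{ij}|$, and every other pair contributes at most zero. Hence $|f_{ij}|\le k(\nu+\varepsilon)$.

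All pairs other than $i^*j^*$ have $|\sigma_{ij}-\sigma|\ge k^3$. Therefore

$$k^3\nu\le\sum|f_{ij}|\le\tfrac12k^3(\nu+\varepsilon).$$

This gives $\nu\le\varepsilon$ and $\sum|f_{ij}|\le k^3\varepsilon$. The second bound in (8) follows from $|\sigma-\sigma_{i^*j^*}|\le\sum|f_{ij}|$. By (9), each of the last two norms in (8) is at most $\varepsilon+2\nu+2\sum|f_{ij}|$. The claim follows.

**An exact penalty.** Write adjacency between types $i<j$ as $\gamma_{ij}(v,v')<0$, where $\gamma_{ij}$ is a maximum of rational affine functions, one of which is the constant $-1$. Define

$$\Gamma_{ij}=\gamma_{ij}\big(P_v-\sigma_{ij}\Delta_v,\ P_v-(\sigma_{ij}+1)\Delta_v\big).$$

By (7), the two arguments are $v$ and $v'$, each shifted by $(\sigma-\sigma_{ij})(v-v')$. So there is an integer $M\ge1$ such that, for $v,v'\in[-2,2]^\ell$ and $\sigma\in[0,L]$,

$$\Gamma_{ij}<M,\qquad|\Gamma_{ij}-\gamma_{ij}(v,v')|\le M|\sigma-\sigma_{ij}|.$$

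With $M'=M(k^3+1)+2(3+2k^3)$, define

$$\phi=\min_\mu\Big\{M'\varepsilon(\mu)+\max_{i<j}\big[\Gamma_{ij}-M(1-\mu_{ij})\big]\Big\}.$$

This is a finite function of $(\Delta,P)$ whose epigraph is a projection of a rational polyhedron. It is therefore a maximum of finitely many rational affine functions, as required.

For part 1, take $\sigma=\sigma_{ij}$ and $\mu_{ij}=1$. Then $\varepsilon=0$ and every term in the inner maximum is negative.

For part 2, take a minimizing $\mu$ and retain only the term $i^*j^*$. By (8),

$$\gamma_{i^*j^*}(v,v')+2(3+2k^3)\varepsilon\le\phi<0.$$

So $(i^*,v)$ and $(j^*,v')$ are adjacent. Since $\gamma_{i^*j^*}\ge-1$, we also have $(3+2k^3)\varepsilon<1/2$. By (8), the unique largest entries of $\lambda$ and $\lambda'$ are at $i^*$ and $j^*$. ∎

### A.3 Proof of Theorem 1

The structural properties were checked in Section 3. Since $\mathcal R_N\subseteq\mathcal R_N^\circ$, it suffices to prove feasibility against $\mathbb W$ when $p_0\in F$, and infeasibility against $\operatorname{int}\mathbb W$ when $p_0\notin F$.

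**Case 1: $x_0\in(F\cap I)\times\mathcal B'$.**

Take the coloring of Lemma 1(1), with colors $-1,0,1$. For $y=(\lambda,v)\in\bigcup_{p\in F\cap I}Y_p$, let $\chi(y)$ be the color of $(i,v)$, where $i$ is the first position of a largest entry of $\lambda$. By Lemma 2(2),

$$\phi(y,y',\sigma)<0\text{ for some }\sigma\in[0,L]\quad\Longrightarrow\quad\chi(y)\ne\chi(y'). \tag{10}$$

At all times $|p_t|\le1$ and $|y_t|\le2$, and $|a_t|\le\eta$ for $t\ge1$. The bounds on $z_t$ follow from (6) and the bounds on $c_t$ below.

*Time 0.* Apply $u_0=(1+\eta-a_0)/\beta\in[-1,1]$. Then

$$b_1,c_1\in[1,1+2\eta],\qquad|g_1|\le2\eta,\qquad y_1\in Y_{p_0},\qquad|e_1|\le4.$$

*Time 1.* Apply $u_1=\tfrac92\chi(y_1)$. Since $|\tau\theta g_1|\le1/5$, we get $|e_2+u_1|\le11/5<9/4$. Thus $|e_2|\le7$, and $e_2$ determines $\chi(y_1)$. Also $|b_2|,|c_2|\le3\eta$ and $g_2\in[1-\eta,1+3\eta]$.

*Time 2.* Let $\Theta(x_2)$ be the set of parameters for which these rules can produce $x_2$ from some initial state in $(F\cap I)\times\mathcal B'$. We show that its diameter is at most 1.

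Suppose two trajectories reach $x_2$, with parameters $\theta,\theta'$ such that $D=\theta-\theta'>1$. Let $(c,y)$ and $(c',y')$ be their values of $(c_1,y_1)$. The undisturbed values of each $z_{h,\pm}$ at time 2 differ by at most 1. Choosing the sign of $c-c'$ gives

$$\theta c-\theta'c'+(L+1)|c-c'|+h(\theta,c,y)-h(\theta',c',y')\le1.$$

Since $\theta c-\theta'c'=Dc+\theta'(c-c')$ and $c\ge1$, the terms not involving $h$ sum to at least

$$1+(D-1)+(c-1)+|c-c'|.$$

By (3) and $0\le c'-1\le(c-1)+|c-c'|$, the difference of the $h$ terms is at least

$$h(\theta'+1,1,y)-h(\theta',1,y')-\eta\big[(D-1)+2(c-1)+|c-c'|\big].$$

These estimates hold for every $h\in\mathcal H$, so

$$\phi(y,y',\theta')\le-(1-\eta)(D-1)<0. \tag{11}$$

By (10), $\chi(y)\ne\chi(y')$. This is impossible, because the two trajectories have the same $e_2$.

Let $\hat\theta$ be the midpoint of $\inf\Theta(x_2)$ and $\sup\Theta(x_2)$, and apply $u_2=\tau g_2\hat\theta\in[0,10L]$. Since $\tau g_2\le10$, we get $|e_3|\le5+2=7$. Together with (4) and (6), this gives $x_3\in\mathcal Z$. From then on, apply $u=0$.

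The sets of states visited at times 0, 1 and 2 are disjoint from each other and from $\mathcal Z$. Indeed, among $a,c,g$, only $a$ exceeds $1/2$ at time 0, only $c$ at time 1, only $g$ at time 2, and none in $\mathcal Z$. The rules therefore define one feedback $\pi$, which we set to zero elsewhere.

**Case 2: $x_0\in\mathcal B$ and $p_0\notin F$.**

Suppose a policy is feasible against $\operatorname{int}\mathbb W$ for some $N\ge3$. Then $x_1,x_2,x_3\in\mathcal X$ on all its trajectories.

*A finite obstruction.* Embed the graph of Lemma 1(2) in $Y_{p_0}$ using Lemma 2(1). The finitely many inequalities $\phi<0$ are strict, so the vertices can be moved slightly into the interior. We obtain a finite set $V\subset\operatorname{int}Y_{p_0}$ and a number $\kappa_0>0$ with the following property. Every partition of $V$ into three classes has points $y,y'$ in one class with

$$\phi(y,y',\sigma)\le-\kappa_0\quad\text{for some }\sigma\in[0,L-2]. \tag{12}$$

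*Time 0.* Write $a_0+\beta u_0=1+\eta-\delta$. The constraint on $c_1$ forces $\delta\ge0$. The bounds on $a_0$ and $u_0$ give $\delta\le\beta+\eta/2\le\eta$. For small $\epsilon\ge0$, put

$$b=1+2\eta-\delta-\epsilon,\quad c=1-\delta+\epsilon,\quad g=b+\eta-\epsilon,\quad D=\frac{1+3\eta}{g}+\epsilon.$$

At $\epsilon=0$ we have $cD=1-3\eta(D-1)$ and $|c-1|=g(D-1)\le2(D-1)$. By continuity, we can fix $\epsilon\in(0,\eta)$ such that

$$cD+\eta(D-1)+\eta|c-1|<1+\kappa_0,\qquad1<D\le2,\qquad\tau gD>10. \tag{13}$$

For $y\in V$, let $x(y)=(0,0,b,c,0,y,0,-u_0)$. For every $\theta$, this state is reached at time 1 with a disturbance in $\operatorname{int}\mathbb W$. Indeed, the disturbance required satisfies

$$w^p=0,\quad w^a=0,\quad w^b=-w^c=\eta-\epsilon,\quad|w^g|\le\beta,$$
$$|w^y|<1,\quad|w^z|\le(2L+1)\beta+\eta,\quad|w^e|\le10L\beta.$$

*Time 1.* From $x(y)$ we have $e_2=-\pi_1(x(y))+w^e$, so $|\pi_1(x(y))|\le5$. Divide $[-5,5]$ into three intervals of equal length. This yields $y,y'\in V$ and $\sigma$ satisfying (12) and

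$$|\pi_1(x(y))-\pi_1(x(y'))|\le10/3.$$

Compare two scenarios: $\theta=\sigma+D$ with $x_1=x(y)$, and $\theta'=\sigma$ with $x_1=x(y')$. Their undisturbed successors agree in the coordinates $p,a,g,y$. They differ by at most $10\beta/3<2\eta$ in the coordinates $b,c$, and by at most $10/3<4$ in $e$. In $z_{h,\pm}$ the difference is

$$cD+h(\sigma+D,c,y)-h(\sigma,c,y').$$

By (3), this is at least $cD-2\eta>0$. By (3), (12) and (13), it is at most

$$cD+\eta(D-1)+\eta|c-1|+\phi(y,y',\sigma)<1.$$

Take the midpoint of the two undisturbed successors, and raise its $g$ coordinate by $\eta-\epsilon$. The resulting state $x_2$ has $g_2=g$. It is reached in both scenarios with disturbances in $\operatorname{int}\mathbb W$.

*Time 2.* Both scenarios receive the same input $u_2=\pi_2(x_2)$. The constraint on $e_3$ forces $|\tau\theta g-u_2|\le5$ and $|\tau\theta'g-u_2|\le5$. Hence $\tau gD\le10$, which contradicts (13). ∎

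### A.4 Proof of Theorem 2

We use the Tarski–Seidenberg theorem [15]: a set defined by a first-order formula over the reals with rational coefficients is semialgebraic, and a rational description of it can be computed.

**Part 1.** The proof is a standard quantization argument. Let $\rho''=(\rho+\rho')/2$. Let $Q$ round down to a rational grid so fine that

$$A(x-Qx)+(Qx'-x')\in(\rho'-\rho'')\mathbb W$$

for all $x,x'$ and all admissible $A$.

Suppose $(u_0,\pi_1,\dots,\pi_{N-1})$ is feasible from $x_0$ against $\rho'\mathbb W$. Let $(x_t)$ be a trajectory of $(u_0,\pi_1\circ Q,\dots,\pi_{N-1}\circ Q)$ with disturbances in $\rho''\mathbb W$. For each $t\ge1$, the sequence

$$x_0,\ Qx_1,\ \dots,\ Qx_{t-1},\ x_t$$

is a partial trajectory of the original policy, with the same $(A,B)$ and with disturbances in $\rho'\mathbb W$. So $x_t$ satisfies its constraint.

Let $\mathcal S_0$ be the set of states that are feasible against $\rho''\mathbb W$ with policies constant on grid cells. We have shown that $\mathcal R_N(\rho'\mathbb W)\subseteq\mathcal S_0$. Only the finitely many cells that meet $\mathcal X$ matter. Hence $\mathcal S_0$ and its closure $\mathcal S\subseteq\mathcal X$ have first-order definitions.

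If $x\in\mathcal S$, choose $x'\in\mathcal S_0$ with $A(x-x')\in(\rho''-\rho)\mathbb W$ for all admissible $A$. The first input and the later policies of $x'$ are then feasible from $x$ against $\rho\mathbb W$. Thus $\mathcal S\subseteq\mathcal R_N(\rho\mathbb W)$.

**Part 2.** Since $\rho\mathbb W\subseteq\operatorname{int}\mathbb W$ for $\rho<1$, the set $\mathcal R_N^\circ$ lies in the intersection.

Conversely, let $\pi^{(i)}$ be feasible from $x_0$ against $\rho_i\mathbb W$, where $\rho_i\uparrow1$. Since $\mathcal U$ is compact, Tychonoff's theorem gives a cluster point $\pi$ in the topology of pointwise convergence. Consider a trajectory $(x_t)$ of $\pi$ with disturbances $w_t\in\operatorname{int}\mathbb W$. For some large $i$, all $N$ vectors

$$w_t+B\big(\pi_t(x_t)-\pi_t^{(i)}(x_t)\big)$$

lie in $\rho_i\mathbb W$. The same states then form a trajectory of $\pi^{(i)}$, so they satisfy the constraints. Hence $x_0\in\mathcal R_N^\circ$.

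By part 1, $\mathcal R_N^\circ$ is the intersection of the closed sets $\mathcal S$ computed for $(\rho,\rho')=(1-2^{-i},1-2^{-i-1})$, $i\ge1$. Listing the open rational boxes that miss one of these sets shows that it is effectively closed. ∎

### A.5 Proof of Corollary 1

We apply Theorem 1 with $n=1$. Let $\mathsf K\subseteq\{1,2,\dots\}$ be recursively enumerable and undecidable.

**Part 1.** Let $F$ be the complement of $\bigcup_{i\in\mathsf K}(\tfrac34 2^{-i},\tfrac54 2^{-i})$. The state with $p=2^{-i}$ and with its other coordinates at the center of $\mathcal B'$ is feasible exactly when $i\notin\mathsf K$.

**Part 2.** The number $\Omega=\sum_{i\in\mathsf K}4^{-i}$ is uncomputable, but it is the limit of a computable increasing sequence of rationals. So $F=[0,1-\Omega]$ is effectively closed. The volume in question is $(1-\Omega)\operatorname{vol}\mathcal B'$.

**Part 3.** We use the classical covering of the computable reals [16]. For each $i\ge1$, ask the $i$th program for a rational approximation with accuracy $\epsilon2^{-i-1}$. If it answers, list the open interval of radius $\epsilon2^{-i}$ around the answer. The intervals cover all computable reals and have total length at most $2\epsilon$. Let $F$ be the complement of their union. This gives the volume bound and the absence of computable points.

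Since $F$ contains no interval, $p$ is constant on every convex subset of $\mathcal R_N\cap\mathcal B$. Finally, a nonempty semialgebraic set with rational coefficients contains a point with algebraic coordinates [15], and such a point is computable. ∎

### A.6 Proof of Proposition 1

**Part 1.** With memory, feasibility of $x_0\in\mathcal X$ is expressed by

$$\exists u_0\in\mathcal U\ \forall x_1\ \cdots\ \exists u_{N-1}\in\mathcal U\ \forall x_N\ \forall(A,B):\ \Psi.$$

Here $(A,B)$ ranges over the admissible matrices. The formula $\Psi$ states, for each $t$, that $x_t$ satisfies its constraint whenever $x_{s+1}-Ax_s-Bu_s\in\mathbb W$ for all $s<t$. The Tarski–Seidenberg theorem applies. For $N\le2$, memory adds nothing, since the policy may already depend on $x_0$.

**Part 2.** With memory, use $u_0$ from Case 1 of Appendix A.3, and $u_1=0$. Suppose two parameters consistent with $(x_1,x_2)$ differ by more than 1. The derivation of (11) then gives $\phi(y_1,y_1,\theta')<0$. This contradicts Lemma 2(2), since no vertex is adjacent to itself. The midpoint rule for $u_2$ therefore gives $x_3\in\mathcal Z$, for every $p_0\in I$.

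Now let $\theta$ vary with time, and take $w_0=w_1=0$. For any $u_0\in\mathcal U$, this gives $g_2=a_0+\beta u_0\ge1$. At time 2, the term $\tau\theta g_2$ ranges over an interval of length at least $\tau L>10$. No input keeps $|e_3|\le7$ for all $\theta$ and $w^e$. ∎
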